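\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\logic}[1]{\mathsf{#1}_{hom}}
\newcommand{\Prop}{\mathrm{Prop}}
\newcommand{\Cl}{\mathrm{Cl}(\varphi)}
\newcommand{\M}{\mathbf{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\Lft}{\mathrm{Left}}
\newcommand{\Rgt}{\mathrm{Right}}
\newcommand{\Edg}{\mathit{Edg}}

\title{A Short Proof That the Temporal Logic of Prefixes, Infixes, and
\emph{Meets} Is EXPSPACE-Complete\\ over Finite Homogeneous Models}
\author{Claude}
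\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interval model is homogeneous if the proposition letters true on an
interval are exactly those true at each of its points. Bozzelli, Montanari,
Peron, and Sala proved that satisfiability over finite homogeneous models is
EXPSPACE-complete for the logic $\logic{ABD}$ of Allen's relations
\emph{Meets}, \emph{Begins}, and \emph{During}. We give a short,
self-contained proof of their theorem. The upper bound rests on one counting
lemma: above any given row, the table of truth values of the subformulas has
only exponentially many distinct columns. An algorithm can therefore guess
the table row by row, with equal columns merged, and check it locally. The
same proof shows that satisfiability over finite homogeneous models is
EXPSPACE-complete for the full logic $\mathsf{HS}$ of Halpern and Shoham.
\end{abstract}

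\section{Introduction}\label{sec:intro}

In an interval temporal logic, a formula is evaluated on a pair of time
points. Its truth values form a two-dimensional table, and this makes it
easy to encode undecidable problems. The standard example is the logic
$\mathsf{HS}$ of Halpern and Shoham~\cite{HS91}, which has a modality for
each of Allen's twelve relations between distinct intervals. Two ways of
regaining decidability are relevant here.

\begin{itemize}
\item \textbf{Fewer modalities.} A fragment of $\mathsf{HS}$ is named after
the relations it keeps, such as $A$ (meets), $B$ (prefix), $D$ (infix), and
$E$ (suffix). This restriction does not always suffice: $\mathsf{D}$ alone
is undecidable over finite linear orders~\cite{MM14}.

\item \textbf{Fewer models.} Under the \emph{homogeneity assumption},
indicated by the subscript $hom$, the labels of the points determine those
of all intervals. A finite model is then just a word, and the whole of
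$\logic{HS}$ is decidable, by a non-elementary procedure~\cite{MMMPP16}.
\end{itemize}

The complexity of several fragments over finite homogeneous models is known.
Satisfiability is PSPACE-complete for $\logic{BD}$ and its mirror image
$\logic{DE}$~\cite{BMPS23}. Bozzelli, Montanari, Peron, and
Sala~\cite{BMPS21} showed that it is EXPSPACE-complete for $\logic{ABD}$;
the complete proofs are in the journal version~\cite{BMPS24}. Their upper
bound describes each column of the table by a monotone sequence of atoms,
orders the columns with the same description, identifies the columns that
are ``covered'' by others, and finally contracts the model. Della Monica,
Montanari, Puppis, and Sala~\cite{DMPS23} proved that $\logic{BE}$ is in
EXPSPACE, matching the lower bound of~\cite{BMMPS19}. They bound the number
of endpoints of overlapping minimal witnesses of a formula by an analysis of
chains and antichains. They then use this bound to rewrite formulas into a
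normal form of constant modal depth, for which they give a decision
procedure.

This paper reproves the theorem of~\cite{BMPS21}. The upper bound takes two
steps: (i) an induction on modal depth shows that only exponentially many
columns differ from a given row upward; (ii) an algorithm guesses, for each
row, the graph obtained by merging equal columns. The algorithm never has to
work out which columns will stay equal, because every sequence of guesses
that passes its local checks unfolds into a genuine model. This is why we
need no structure theory of columns, no contraction, and no bounded-depth
normal form. The argument applies to all of $\logic{HS}$ over finite linear
orders. To the best of our knowledge, no elementary upper bound was known
for that problem, whose complexity is raised as an open question
in~\cite{BMPS21}.

Several ingredients are borrowed. The geometric view of models and the
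reduction of $\mathsf{HS}$ to four modalities go back
to~\cite{HS91,Ven90}. The idea of exploiting columns that agree from some
row upward is in~\cite{BMPS21}, and our profiles resemble the fingerprints
used there. The way we count them, through the sets of classes occurring to
the left and to the right of a position, is the one used by Etessami, Vardi,
and Wilke~\cite{EVW02} for unary temporal logic on words. A related
exponential bound is~\cite[Lemma~13]{DMPS23}. Our contribution is to apply
this count directly to the upper parts of columns and to combine it with
step~(ii). The lower bound follows the encoding of~\cite{BMPS21}, shortened
by starting from finite tilings. The only results used without proof are the
hardness of corridor tiling and Savitch's theorem.

Section~\ref{sec:logic} defines the logic and states the theorem.
Section~\ref{sec:hardness} proves the lower bound.
Section~\ref{sec:compass} describes models by local conditions, and
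Section~\ref{sec:expspace} uses this description to prove the upper bound.
Section~\ref{sec:conclusions} comments on the scope of the argument.

\section{The logic $\logic{ABD}$}\label{sec:logic}

Fix a countable set $\Prop$ of proposition letters. The formulas of
$\logic{ABD}$ are given by
\[
\varphi ::= p \mid \neg\varphi \mid \varphi\vee\varphi \mid
\dia{A}\varphi \mid \dia{B}\varphi \mid \dia{D}\varphi
\qquad (p\in\Prop).
\]
A \emph{model} is a pair $\M=(N,\cV)$, where $N\in\mathbb{N}$ and $\cV$
assigns a subset of $\Prop$ to each interval $[x,y]$ with
$0\le x\le y\le N$. It is \emph{homogeneous} if
$\cV([x,y])=\bigcap_{x\le z\le y}\cV([z,z])$ for all intervals $[x,y]$.

We put $\M,[x,y]\models p$ iff $p\in\cV([x,y])$, and interpret the Boolean
connectives as usual. We put $\M,[x,y]\models\dia{R}\psi$ iff $\psi$ holds
on some interval of $\M$ of the form listed for $R$ below. The three
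modalities on the right are not part of $\logic{ABD}$, but we shall use them
in the upper bound.
\[
\begin{array}{ll@{\qquad\qquad}ll}
A: & [y,y'] \text{ with } y\le y' &
\ov{B}: & [x,y'] \text{ with } y<y'\\[2pt]
B: & [x,y'] \text{ with } x\le y'<y &
E: & [x',y] \text{ with } x<x'\le y\\[2pt]
D: & [x',y'] \text{ with } x<x'\le y'<y &
\ov{E}: & [x',y] \text{ with } x'<x
\end{array}
\]
We omit $\M$ when it is understood. We write $[R]\psi$ for
$\neg\dia{R}\neg\psi$, and $\pi$ for $[B]\bot$, which holds on $[x,y]$ iff
$x=y$. A formula $\varphi$ is \emph{satisfiable} if
$\M,[0,N]\models\varphi$ for some homogeneous model $\M=(N,\cV)$. In
particular, satisfiability always refers to finite homogeneous models.

\begin{theorem}\label{thm:main}
The satisfiability problem for $\logic{ABD}$ over finite homogeneous models
is EXPSPACE-complete.
\end{theorem}

Hardness is Theorem~\ref{thm:hard}. Membership follows from
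Lemma~\ref{lem:basic} and Theorem~\ref{thm:upper}.

\section{EXPSPACE-hardness over finite linear orders}\label{sec:hardness}

We reduce from the following version of exponential-corridor tiling.

\begin{problem}\label{prob:tiling}
An instance $\cT$ consists of a finite set $T$ of tiles, relations
$H,V\subseteq T\times T$, tiles $s_0,s_1\in T$, and a number $m\ge1$ written
in unary. Let $W=2^m$. The question is whether there are $r\ge1$ and
$f:\{0,\dots,W-1\}\times\{0,\dots,r-1\}\to T$ such that
\begin{enumerate}
\item $f(0,0)=s_0$ and $f(W-1,r-1)=s_1$;
\item $(f(i,j),f(i+1,j))\in H$ whenever both values are defined;
\item $(f(i,j),f(i,j+1))\in V$ whenever both values are defined.
\end{enumerate}
\end{problem}

\begin{theorem}[see \cite{vEB97}, and \cite{BMMPS19} for this version]
\label{thm:tiling}
Problem~\ref{prob:tiling} is EXPSPACE-hard.
\end{theorem}

We list the cells of a tiling row after row, one cell per point. Each point
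carries its tile, used as a proposition letter, and a counter value written
in binary with letters $b_0,\dots,b_{m-1}$, least significant bit first.
Homogeneity lets us read both endpoints of an interval $[x,y]$. For a letter
$q$, the formula $\dia{A}q$ holds iff $q$ is true at the point $y$, and
$\dia{B}q$ holds iff $x<y$ and $q$ is true at the point $x$. Define
\begin{align*}
\mathit{one} &= \bigvee_{s\in T}\Big(\dia{A}s\wedge
   \bigwedge_{s'\in T\setminus\{s\}}\neg\dia{A}s'\Big), &
\mathit{fit}_Q &= \bigvee_{(s,s')\in Q}\big(\dia{B}s\wedge\dia{A}s'\big),\\
\mathit{same}_i &= \big(\dia{B}b_i\leftrightarrow\dia{A}b_i\big), &
\mathit{carry}_i &= \bigwedge_{j<i}\dia{B}b_j,\\
\mathit{unit} &= \neg\pi\wedge[B]\pi, &
\mathit{eq} &= \neg\pi\wedge\bigwedge_{i<m}\mathit{same}_i,
\end{align*}
and let $\varphi_\cT$ be the conjunction of
\begin{align}
&\mathit{one}\wedge[B]\mathit{one}, \label{f:one}\\
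&\dia{B}s_0\wedge\dia{A}s_1\wedge
 \textstyle\bigwedge_{i<m}\big(\neg\dia{B}b_i\wedge\dia{A}b_i\big),
 \label{f:ends}\\
&[B][A]\big(\mathit{unit}\to\textstyle\bigwedge_{i<m}
 (\mathit{same}_i\leftrightarrow\neg\mathit{carry}_i)\big),\label{f:count}\\
&[B][A]\big((\mathit{unit}\wedge\neg\mathit{carry}_m)\to
 \mathit{fit}_H\big),\label{f:hor}\\
&[B][A]\big((\mathit{eq}\wedge[B]\neg\mathit{eq})\to
 \mathit{fit}_V\big).\label{f:ver}
\end{align}

\begin{theorem}\label{thm:hard}
The formula $\varphi_\cT$ is satisfiable iff $\cT$ has a tiling. Hence
satisfiability over finite homogeneous models is EXPSPACE-hard, already for
$\logic{AB}$.
\end{theorem}

\begin{proof}
We determine exactly what each conjunct says on $[0,N]$.
Formula~\eqref{f:one} says that every point carries exactly one tile.
Formula~\eqref{f:ends} says that $N>0$, that point $0$ has tile $s_0$ and
value $0$, and that point $N$ has tile $s_1$ and value $W-1$.

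The prefix $[B][A]$ ranges over all $[x,y]$ with $x<N$, and so it reaches
every interval with more than one point. The formula $\mathit{unit}$ selects
the intervals $[x,x+1]$. Thus \eqref{f:count} says that, from one point to
the next, a bit flips iff all lower bits are $1$; that is, the counter
increases by one modulo $W$. Together with \eqref{f:ends}, this means that
each point $x$ has value $x\bmod W$ and that $N+1=rW$ for some $r\ge1$. Let
$f(i,j)$ be the tile of point $jW+i$. It satisfies condition~1.

Now $\mathit{carry}_m$ holds on $[x,x+1]$ iff $x\bmod W=W-1$, so
\eqref{f:hor} is condition~2. The formula $\mathit{eq}$ holds on $[x,y]$ iff
$y-x$ is a positive multiple of $W$. Hence
$\mathit{eq}\wedge[B]\neg\mathit{eq}$ holds iff $y=x+W$, and \eqref{f:ver}
is condition~3. So every model of $\varphi_\cT$ yields a tiling.

Conversely, given a tiling $f$, take $N=rW-1\ge1$ and give point $jW+i$ the
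tile $f(i,j)$ and the value $i$. By the same reading of the conjuncts, the
resulting homogeneous model satisfies $\varphi_\cT$. The formula is
computable in polynomial time, so Theorem~\ref{thm:tiling} gives hardness.
\end{proof}

\section{Homogeneous compass structures}\label{sec:compass}

View an interval $[x,y]$ as the cell in \emph{column} $x$ and \emph{row} $y$
of a triangular grid. Then $\dia{B}$ and $\dia{\ov B}$ look down and up a
column, while $\dia{E}$ and $\dia{\ov E}$ look right and left along a row.
Call a formula \emph{basic} if it uses only these four modalities. We write
$\Cl$ for the set of subformulas of $\varphi$ and $|\varphi|$ for its
cardinality. Formulas are stored with equal subformulas shared.

\begin{lemma}\label{lem:basic}
Every $\logic{ABD}$ formula $\varphi$ can be translated in polynomial time
into an equivalent basic formula with $O(|\varphi|)$ subformulas.
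\end{lemma}

\begin{proof}
Working bottom-up, apply the equivalences
\[
\dia{D}\psi\equiv\dia{B}\dia{E}\psi,
\qquad
\dia{A}\psi\equiv\chi\vee\dia{E}\chi,
\quad\text{where }\chi=\pi\wedge(\psi\vee\dia{\ov B}\psi).
\]
For the second, note that $\chi\vee\dia{E}\chi$ holds on $[x,y]$ iff $\chi$
holds on $[y,y]$, that is, iff $\psi$ holds on some $[y,y']$. Each
replacement adds a constant number of distinct subformulas.
\end{proof}

From now on, $\varphi$ is a basic formula and $n=|\varphi|$. An \emph{atom}
is a set $F\subseteq\Cl$ that respects the Boolean connectives: a subformula
$\neg\psi$ is in $F$ iff $\psi$ is not, and a subformula $\psi_1\vee\psi_2$
is in $F$ iff $\psi_1$ or $\psi_2$ is. There are at most $2^n$ atoms. An
atom is \emph{$R$-free} if it has no element of the form $\dia{R}\psi$. For
$R\in\{B,E\}$ and atoms $F,G$, we write $F\to_R G$ if
\begin{align*}
\dia{R}\psi\in F &\iff \psi\in G\text{ or }\dia{R}\psi\in G
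 &&\text{for all }\dia{R}\psi\in\Cl,\\
\dia{\ov R}\psi\in G &\iff \psi\in F\text{ or }\dia{\ov R}\psi\in F
 &&\text{for all }\dia{\ov R}\psi\in\Cl.
\end{align*}

\begin{definition}
A (homogeneous) \emph{compass structure} for $\varphi$ is a pair $(N,\cL)$,
where $\cL$ assigns an atom to each $(x,y)$ with $0\le x\le y\le N$, subject
to the following conditions.
\begin{itemize}
\item (\emph{formula}) $\varphi\in\cL(0,N)$.
\item (\emph{borders}) For all $z\le N$, the atom $\cL(z,z)$ is $B$-free and
$E$-free, $\cL(z,N)$ is $\ov B$-free, and $\cL(0,z)$ is $\ov E$-free.
\item (\emph{consistency}) If $x<y$, then $\cL(x,y)\to_B\cL(x,y-1)$ and
$\cL(x,y)\to_E\cL(x+1,y)$.
\item (\emph{homogeneity}) If $x<y$, then
$\cL(x,y)\cap\Prop=\cL(x,y-1)\cap\cL(y,y)\cap\Prop$.
\end{itemize}
\end{definition}

For a model $\M$, let $\cL_\M(x,y)=\{\psi\in\Cl:\M,[x,y]\models\psi\}$.

\begin{lemma}\label{lem:compass}
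The compass structures for $\varphi$ are exactly the pairs $(N,\cL_\M)$ such
that $\M=(N,\cV)$ is homogeneous and $\M,[0,N]\models\varphi$.
\end{lemma}

\begin{proof}
Every such pair satisfies the four conditions, directly by the semantics.
Conversely, given a compass structure $(N,\cL)$, define a homogeneous model
$\M$ by $\cV([x,y])=\Prop\cap\bigcap_{x\le z\le y}\cL(z,z)$. The homogeneity
condition gives $\cL(x,y)\cap\Prop=\cV([x,y])$, by induction on $y-x$.

Let $\dia{B}\psi\in\Cl$. This formula is not in $\cL(x,x)$, and for $y>x$ it
is in $\cL(x,y)$ iff $\psi$ or $\dia{B}\psi$ is in $\cL(x,y-1)$. Induction
on $y-x$ gives
\[
\dia{B}\psi\in\cL(x,y)\iff\psi\in\cL(x,y')\text{ for some }x\le y'<y.
\]
The corresponding equivalences for $E$, $\ov B$, and $\ov E$ follow in the
same way, by induction on $y-x$, on $N-y$, and on $x$, respectively. In each
case the border condition is the base and consistency is the step. Thus
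membership in $\cL$ obeys the same recursive clauses as truth in $\M$, and
$\cL=\cL_\M$ by induction on subformulas.
\end{proof}

\section{Satisfiability is decidable in EXPSPACE}\label{sec:expspace}

\begin{theorem}\label{thm:upper}
Satisfiability of basic formulas over finite homogeneous models is in
EXPSPACE. Moreover, a satisfiable basic formula with $n$ subformulas has a
homogeneous model with $2^{2^{O(n^2)}}$ points.
\end{theorem}

The proof has two steps. Throughout, $K=2^{n(n+2)}$.

\medskip
\noindent\textbf{Step 1:} Few columns differ from a given row upward.
\smallskip

In a compass structure $(N,\cL)$, the \emph{tail} of column $x$ at row
$t\ge x$ is the sequence of atoms
\[
\tail(x,t)=\cL(x,t)\,\cL(x,t+1)\cdots\cL(x,N).
\]

\begin{lemma}\label{lem:tails}
For every compass structure and every row $t$, there are at most $K$
distinct sequences among $\tail(0,t),\dots,\tail(t,t)$.
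\end{lemma}

\begin{proof}
By Lemma~\ref{lem:compass}, $\cL=\cL_\M$ for a homogeneous model $\M$. For
$x,x'\le t$, write $x\sim_k x'$ if, for all $y$ with $t\le y\le N$, the
intervals $[x,y]$ and $[x',y]$ satisfy the same formulas of $\Cl$ of modal
depth less than $k$. Let $c_k$ be the number of classes of $\sim_k$. Then
$c_0=1$. All formulas of $\Cl$ have depth less than $n$, so $c_n$ is the
number of distinct tails. It therefore suffices to prove
$c_{k+1}\le2^{n+2}c_k$.

Fix $k$. For $x\le t$, let $\Lft(x)$ be the set of $\sim_k$-classes of the
columns $z<x$, and let $\Rgt(x)$ be the set of $\sim_k$-classes of the
columns $z$ with $x<z\le t$. The \emph{profile} of $x$ is
\[
\big(\cL(x,t),\ \Lft(x),\ \Rgt(x)\big).
\]
As $x$ runs from $0$ to $t$, the set $\Lft(x)$ only grows and the set
$\Rgt(x)$ only shrinks. Each changes at most $c_k$ times, so the pair takes
at most $2c_k+1$ values. Hence there are at most
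$2^n(2c_k+1)\le2^{n+2}c_k$ profiles.

It remains to show that columns with equal profiles are
$\sim_{k+1}$-equivalent. We prove, by structural induction on $\psi\in\Cl$
of depth at most $k$, that for every $y\ge t$ the truth of $\psi$ on $[x,y]$
depends on $x$ only through its profile. The Boolean cases are immediate. In
the other cases, since $x\le t\le y$, we have
\[
\begin{array}{l@{\quad\text{iff}\quad}l}
{[x,y]}\models p &
  p\in\cL(x,t)\text{ and }[t,y]\models p;\\[3pt]
{[x,y]}\models\dia{B}\chi &
  \dia{B}\chi\in\cL(x,t),\text{ or }[x,y']\models\chi
  \text{ for some }t\le y'<y;\\[3pt]
{[x,y]}\models\dia{\ov B}\chi &
  [x,y']\models\chi\text{ for some }y<y'\le N;\\[3pt]
{[x,y]}\models\dia{E}\chi &
  [t,y]\models\dia{E}\chi,\text{ or }[z,y]\models\chi
  \text{ for some }x<z\le t;\\[3pt]
{[x,y]}\models\dia{\ov E}\chi &
  [z,y]\models\chi\text{ for some }z<x.
\end{array}
\]
The first line uses homogeneity. Consider the right-hand sides. The atom
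$\cL(x,t)$ is part of the profile, and the statements about $[t,y]$ do not
involve $x$. The statements $[x,y']\models\chi$ have $y'\ge t$, so the
induction hypothesis covers them. In the last two lines, $\chi$ has depth
less than $k$, so its truth on $[z,y]$ depends on $z$ only through the
$\sim_k$-class of $z$. The existence of a suitable $z$ is thus determined by
$\Rgt(x)$ and by $\Lft(x)$, respectively.
\end{proof}

\medskip
\noindent\textbf{Step 2:} Guessing the rows with equal tails merged.
\smallskip

Row $y$ of a compass structure is a labelled path from the leftmost cell
$(0,y)$ to the diagonal cell $(y,y)$. Merging the cells with equal tails
turns it into a small graph, possibly with loops and cycles. The next
definition restates the conditions on compass structures for such graphs.

\begin{definition}
A \emph{row graph} is a tuple $\cR=(U,\Edg,\lambda,\ell,d)$, where
$(U,\Edg)$ is a directed graph with at most $K$ vertices, $\lambda$ labels
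the vertices with atoms, $\ell,d\in U$, and
\begin{itemize}
\item[(R1)] $\lambda(d)$ is $B$-free and $E$-free, and $\lambda(\ell)$ is
$\ov E$-free;
\item[(R2)] $\lambda(u)\to_E\lambda(v)$ for all $(u,v)\in\Edg$.
\end{itemize}
It is \emph{initial} if $\ell=d$. It is \emph{final} if
$\varphi\in\lambda(\ell)$ and all labels are $\ov B$-free. A row graph
$\cR'=(U',\Edg',\lambda',\ell',d')$ is a \emph{successor} of $\cR$ if there
is a map $h:U\to U'$ such that
\begin{itemize}
\item[(S1)] $h(\ell)=\ell'$, $(h(d),d')\in\Edg'$, and
$(h(u),h(v))\in\Edg'$ for all $(u,v)\in\Edg$;
\item[(S2)] for all $u\in U$, we have $\lambda'(h(u))\to_B\lambda(u)$ and
$\lambda'(h(u))\cap\Prop=\lambda(u)\cap\lambda'(d')\cap\Prop$.
\end{itemize}
A \emph{run} is a sequence $\cR_0,\dots,\cR_N$ of row graphs in which
$\cR_0$ is initial, $\cR_N$ is final, and $\cR_{y+1}$ is a successor of
$\cR_y$ for all $y<N$.
\end{definition}

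\begin{lemma}\label{lem:runs}
For every $N$, there is a compass structure $(N,\cL)$ for $\varphi$ iff
there is a run $\cR_0,\dots,\cR_N$.
\end{lemma}

\begin{proof}
We write $\cR_y=(U_y,\Edg_y,\lambda_y,\ell_y,d_y)$, and $h_y$ for the map
from $U_y$ to $U_{y+1}$.

Given a compass structure, put
\begin{align*}
U_y&=\{\tail(x,y):x\le y\}, & \ell_y&=\tail(0,y),\\
\Edg_y&=\{(\tail(x,y),\tail(x+1,y)):x<y\}, & d_y&=\tail(y,y).
\end{align*}
Let $\lambda_y$ return the first atom of a tail and, for $y<N$, let $h_y$
delete it. Thus $\lambda_y(\tail(x,y))=\cL(x,y)$ and
$h_y(\tail(x,y))=\tail(x,y+1)$. Lemma~\ref{lem:tails} gives $|U_y|\le K$.
Condition (S1) and the equality $\ell_0=d_0$ hold by construction.
Conditions (R1), (R2), (S2), and the finality of $\cR_N$ are the defining
conditions of a compass structure.

Conversely, given a run, assign a vertex $v(x,y)\in U_y$ to each cell by
\[
v(x,x)=d_x,\qquad v(x,y+1)=h_y(v(x,y)),
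\]
and put $\cL(x,y)=\lambda_y(v(x,y))$. We claim that
\[
v(0,y),\ v(1,y),\ \dots,\ v(y,y)
\]
is a walk from $\ell_y$ to $d_y$ in $\cR_y$. For $y=0$, this holds because
$\ell_0=d_0$. If it holds for some $y<N$, then by (S1) the image of the walk
under $h_y$ is a walk from $\ell_{y+1}$ to $h_y(d_y)$. The edge
$(h_y(d_y),d_{y+1})$ extends it to the required walk for $y+1$.

By the claim, the formula and border conditions follow from (R1) and the
finality of $\cR_N$, and $\cL(x,y)\to_E\cL(x+1,y)$ follows from (R2).
Finally, for $x<y$, applying (S2) to $u=v(x,y-1)$ gives both
$\cL(x,y)\to_B\cL(x,y-1)$ and the homogeneity condition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemmas~\ref{lem:compass} and~\ref{lem:runs}, $\varphi$ is satisfiable iff
a run exists. After renaming vertices, we may assume that every vertex set
is a subset of $\{1,\dots,K\}$. A row graph or a map $h$ then takes
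$O(K^2)=2^{O(n^2)}$ bits, and all the conditions above can be tested in time
polynomial in $K$.

A nondeterministic algorithm guesses an initial row graph, repeatedly
replaces the current graph by a guessed successor, and accepts on reaching a
final one. It stores only two graphs and one map at a time, so it uses
exponential space. By Savitch's theorem~\cite{Sav70},
$\mathrm{NEXPSPACE}=\mathrm{EXPSPACE}$, which proves the first statement.

A shortest run repeats no row graph, and there are $2^{2^{O(n^2)}}$ row
graphs. The same two lemmas turn such a run into a model of the stated size.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. Since
Theorem~\ref{thm:upper} covers all basic formulas, it also gives the
following.

\begin{corollary}\label{cor:hs}
Over finite homogeneous models, satisfiability is EXPSPACE-complete for
$\logic{HS}$ and for each of its fragments that has the modalities $\dia{A}$
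and $\dia{B}$.
\end{corollary}

\begin{proof}
Hardness is Theorem~\ref{thm:hard}. The six modalities of $\mathsf{HS}$ not
considered so far are the inverses of $A$ and $D$, the relations $L$ (later)
and $O$ (overlaps), and their inverses. With
$\chi=\pi\wedge(\psi\vee\dia{\ov E}\psi)$, they satisfy
\begin{align*}
\dia{\ov A}\psi&\equiv\chi\vee\dia{B}\chi, &
\dia{L}\psi&\equiv\dia{A}\dia{E}\psi, &
\dia{O}\psi&\equiv\dia{E}(\neg\pi\wedge\dia{\ov B}\psi),\\
\dia{\ov D}\psi&\equiv\dia{\ov B}\dia{\ov E}\psi, &
\dia{\ov L}\psi&\equiv\dia{\ov A}\dia{B}\psi, &
\dia{\ov O}\psi&\equiv\dia{B}(\neg\pi\wedge\dia{\ov E}\psi).
\end{align*}
Hence Lemma~\ref{lem:basic} extends to $\logic{HS}$, and
Theorem~\ref{thm:upper} applies.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The EXPSPACE upper bound for $\logic{ABD}$ comes from two facts: truth in a
finite homogeneous model is described by local conditions, and each row has
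only exponentially many tails. Homogeneity enters the count at a single
place, the case of proposition letters in Lemma~\ref{lem:tails}. Neither
fact is specific to the relations $A$, $B$, and $D$. As a result, the proof
also yields the upper bound for $\logic{BE}$ of~\cite{DMPS23} and determines
the complexity of finite satisfiability for $\logic{HS}$.

We have treated only finite linear orders. Over $\mathbb{N}$ there is no top
row, so requests made through $\dia{\ov B}$ would need a separate fulfilment
condition. Model checking over branching Kripke structures, where an
interval can be extended in several ways, is also not covered by the results
above.

\begin{thebibliography}{99}

\bibitem{BMMPS19}
L.~Bozzelli, A.~Molinari, A.~Montanari, A.~Peron, and P.~Sala.
Which fragments of the interval temporal logic HS are tractable in model
checking?
\emph{Theoretical Computer Science} 764:125--144, 2019.

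\bibitem{BMPS21}
L.~Bozzelli, A.~Montanari, A.~Peron, and P.~Sala.
Adding the relation Meets to the temporal logic of prefixes and infixes
makes it EXPSPACE-complete.
In \emph{Proc.\ GandALF}, EPTCS, 2021. arXiv:2109.08320.

\bibitem{BMPS23}
L.~Bozzelli, A.~Montanari, A.~Peron, and P.~Sala.
Pspace-completeness of the temporal logic of sub-intervals and suffixes.
\emph{Information and Computation} 294:105083, 2023.

\bibitem{BMPS24}
L.~Bozzelli, A.~Montanari, A.~Peron, and P.~Sala.
The addition of temporal neighborhood makes the logic of prefixes and
sub-intervals EXPSPACE-complete.
\emph{Logical Methods in Computer Science} 20(1):23:1--23:57, 2024.

\bibitem{DMPS23}
D.~Della Monica, A.~Montanari, G.~Puppis, and P.~Sala.
The logic of prefixes and suffixes is elementary under homogeneity.
In \emph{Proc.\ LICS}, 2023. arXiv:2304.11483.

\bibitem{vEB97}
P.~van Emde Boas.
The convenience of tilings.
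In \emph{Complexity, Logic, and Recursion Theory}, pages 331--363.
Marcel Dekker, 1997.

\bibitem{EVW02}
K.~Etessami, M.~Y. Vardi, and T.~Wilke.
First-order logic with two variables and unary temporal logic.
\emph{Information and Computation} 179(2):279--295, 2002.

\bibitem{HS91}
J.~Y. Halpern and Y.~Shoham.
A propositional modal logic of time intervals.
\emph{Journal of the ACM} 38(4):935--962, 1991.

\bibitem{MM14}
J.~Marcinkowski and J.~Michaliszyn.
The undecidability of the logic of subintervals.
\emph{Fundamenta Informaticae} 131(2):217--240, 2014.

\bibitem{MMMPP16}
A.~Molinari, A.~Montanari, A.~Murano, G.~Perelli, and A.~Peron.
Checking interval properties of computations.
\emph{Acta Informatica} 53:587--619, 2016.

\bibitem{Sav70}
W.~J. Savitch.
Relationships between nondeterministic and deterministic tape complexities.
\emph{Journal of Computer and System Sciences} 4(2):177--192, 1970.

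\bibitem{Ven90}
Y.~Venema.
Expressiveness and completeness of an interval tense logic.
\emph{Notre Dame Journal of Formal Logic} 31(4):529--547, 1990.

\end{thebibliography}
\end{document}
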